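# ERGODIC CONVERGENCE OF A PROJECTED DYNAMICAL SYSTEM WITHOUT SQUARE-INTEGRABLE STEP SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted averages of a projected-type dynamical system for a solvable, continuous, monotone variational inequality in $\mathbb R^m$ are known to converge to a solution when the step size $\alpha$ lies in $L^2\setminus L^1$. We weaken the square integrability for the same system. Let $\alpha\notin L^1$ be bounded above, up to an $L^2$ error, by a nonincreasing function $a$ tending to zero; $\alpha$ itself may oscillate. If the mapping is monotone and $\beta$-Hölder on $\mathbb R^m$, $0<\beta<1$, then $a\in L^{2/(1-\beta)}$ suffices, and an example in $\mathbb R^4$ shows that this exponent cannot be increased. If the mapping is monotone and Lipschitz on $\mathbb R^m$, no integrability of $a$ is needed. For mappings given only on the feasible set, we obtain a condition on the modulus of continuity that contains the known theorem.

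**Keywords.** Projected dynamical system; Monotone variational inequality; Ergodic convergence; Hölder continuity; Equilibrium problem.

## 1. INTRODUCTION

Given a nonempty closed convex set $C\subset\mathbb R^m$ and a continuous monotone mapping $A:C\to\mathbb R^m$, we study the problem
$$\text{find } x^*\in C \text{ such that } \langle A(x^*),y-x^*\rangle\ge0\quad\forall y\in C. \tag{VI$(A,C)$}$$
Its solution set $\mathrm{Sol}(A,C)$ is assumed nonempty. The projection method may diverge on this problem, but with suitable square-summable steps its weighted averages converge [4, 12, 19]. Hai [10] introduced the continuous-time counterpart
$$\dot x(t)=\delta\big\{P_C\big(x(t)-\lambda(t)A(x(t))\big)-x(t)\big\},\qquad \lambda(t)=\frac{\alpha(t)}{\max\{1,\|A(x(t))\|\}}, \tag{1.1}$$
where $\delta>0$ and $x(0)\in C$. By [10, Theorem 3.1], the average
$$z(t)=\frac{\int_0^t\lambda(\tau)x(\tau)\,d\tau}{\int_0^t\lambda(\tau)\,d\tau} \tag{1.2}$$
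converges to a solution provided that
$$\int_0^\infty\alpha\,dt=\infty,\qquad\int_0^\infty\alpha^2\,dt<\infty. \tag{1.3}$$
The second condition is costly. The gap estimate for $z(t)$ has order $1/\int_0^t\alpha$, and (1.3) forces $\int_0^t\alpha=o(\sqrt t)$.

Much of the other work on (1.1) takes $\lambda$ constant. The trajectory then converges for suitable steps if $A$ is cocoercive [1], or strongly pseudomonotone and Lipschitz [8]; see [15] for a recent stochastic version. For merely monotone $A$ it may cycle [14]. When $A$ is smooth, stability can be obtained from a Lyapunov function built on the regularized gap function [7, 20]. That function depends on $\lambda$, and it need not decrease when $\lambda(t)$ oscillates. In (1.1), the normalization can make $\lambda$ oscillate even for monotone $\alpha$. A second-order system for paramonotone mappings is studied in [9].

We keep (1.1) and (1.2) unchanged and replace the second condition in (1.3) by
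$$\int_0^\infty(\alpha-a)_+^2\,dt<\infty\quad\text{for a nonincreasing function } a\ge0.$$
The theorem of [10] is the case $a=0$. We prove that $z(t)$ converges to a solution, with gap $O(1/\int_0^t\alpha)$, in each of the following cases.

| Mapping $A$ | Condition on $a$ |
|---|---|
| monotone on $C$, with modulus of continuity $\omega$ on $C$ | $a\to0$ and $\int^\infty a^2\omega(a)^2\,dt<\infty$ |
| monotone and $\beta$-Hölder on $\mathbb R^m$, $0<\beta<1$ | $a\in L^{2/(1-\beta)}$ |
| monotone and $L$-Lipschitz on $\mathbb R^m$ | $a\to0$, or $a\equiv c_0/L$ with an absolute constant $c_0>0$ |

The exponent $2/(1-\beta)$ is optimal: convergence can fail for a step size comparable to $(1+t)^{-(1-\beta)/2}$. In the last row, mere boundedness of $a$ is not enough, even for a strongly monotone linear mapping.

The proof splits the trajectory into low and high frequencies. Low frequencies are controlled by correlation inequalities in the spirit of Zames and Falb [21]. High frequencies are controlled by the near commutation of $A$ with averaging, an idea from the theory of enlargements [5, 16].

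Section 2 collects the tools, including the main estimate. Section 3 contains the convergence theorem and Section 4 the counterexamples. Section 5 treats a class of nonsmooth equilibrium problems.

## 2. PRELIMINARIES

We write $u_+=\max\{u,0\}$ and $u_-=(-u)_+$, and $P_C$ is the metric projection onto $C$. The notation $\int^\infty F<\infty$ means that $F$ is integrable on some half-line.

**Proposition 2.1.** [2] *We have $p=P_C(x)$ if and only if $p\in C$ and $\langle x-p,y-p\rangle\le0$ for all $y\in C$.*

**Definition 2.1.** Let $A$ be defined on a set $U$.

(i) $A$ is *monotone* on $U$ if $\langle A(x)-A(y),x-y\rangle\ge0$ for all $x,y\in U$.

(ii) $A$ is *$\beta$-Hölder* on $U$ with constant $H$ if $\|A(x)-A(y)\|\le H\|x-y\|^\beta$ for all $x,y\in U$ with $\|x-y\|\le1$.

(iii) The following moduli take values in $[0,\infty]$:
$$\omega_U(r)=\sup_{x,y\in U,\ \|x-y\|\le r}\|A(x)-A(y)\|,\qquad \rho_U(\tau)=\sup_{x,y\in U}\big(\tau\|A(x)-A(y)\|-\|x-y\|\big).$$

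The functions $\omega_U$, $\rho_U$ and $\rho_U(\tau)/\tau$ are nondecreasing, and
$$\|A(x)-A(y)\|\le\frac{\rho_U(\tau)}{\tau}+\frac{\|x-y\|}{\tau}\qquad\forall x,y\in U,\ \tau>0. \tag{2.1}$$

**Lemma 2.1.** *Let $U$ be convex.*

(i) *$\omega_U(\theta r)\le(1+\theta)\omega_U(r)$ for all $\theta,r\ge0$.*

(ii) *If $A$ is $L$-Lipschitz on $U$, then $\rho_U(\tau)=0$ for $\tau\le1/L$.*

(iii) *If $A$ is $\beta$-Hölder on $U$ with constant $H$ and $\beta<1$, then $\rho_U(\tau)\le(H\tau)^{1/(1-\beta)}$ for $\tau\le1/(2H)$.*

*Proof.* Subdividing a segment gives (i), and (ii) is immediate. For (iii), put $r=\|x-y\|$. If $r>1$, then $\tau\|A(x)-A(y)\|\le2\tau Hr\le r$ by (i). If $r\le1$ and $\tau Hr^\beta>r$, then $r<(H\tau)^{1/(1-\beta)}$, so $\tau Hr^\beta\le(H\tau)^{1/(1-\beta)}$. □

**Assumption 2.1.** The mapping $A$ is monotone and continuous on $C$, and $\mathrm{Sol}(A,C)\neq\emptyset$.

**Lemma 2.2.** (Minty; see [13]) *Under Assumption 2.1, a point $x\in C$ solves VI$(A,C)$ if and only if $\langle A(y),x-y\rangle\le0$ for all $y\in C$.*

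The next lemma combines the transportation formula [5] with a standard bound on enlargements of Lipschitz mappings (compare [16]).

**Lemma 2.3.** *Let $A$ be monotone on $U$ and satisfy $\|A(x)-A(y)\|\le\sigma+L\|x-y\|$ there, with $\sigma\ge0$ and $L>0$. Let $D$ be a compact convex set on which $A$ is continuous and $\|A\|\le M$, and suppose that $U$ contains all points within distance $M/L$ of $D$. If $X,X'$ are independent, identically distributed random points of $D$, then*
$$\|\mathbb EA(X)-A(\mathbb EX)\|\le\sigma+2\sqrt{L\gamma},\qquad \gamma=\tfrac12\,\mathbb E\langle A(X)-A(X'),X-X'\rangle.$$

*Proof.* Put $\xi=\mathbb EX$ and $w=\mathbb EA(X)-A(\xi)$. We may assume $\|w\|>\sigma$. Let $\tau=(\|w\|-\sigma)/(2L)\le M/L$ and $\zeta=\xi+\tau w/\|w\|\in U$. Then
$$0\le\mathbb E\langle A(X)-A(\zeta),X-\zeta\rangle=\gamma-\langle\mathbb EA(X)-A(\zeta),\zeta-\xi\rangle\le\gamma-\tau(\|w\|-\sigma-L\tau).$$
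The last expression equals $\gamma-(\|w\|-\sigma)^2/(4L)$. □

We come to the main estimate. The function $\psi$ in it will be zero except in Section 5.

**Lemma 2.4.** *There is an absolute constant $K\ge1$ with the following property. Let $A$ be monotone and continuous on a compact convex set $D$, and let $\|A\|\le M$ on $D$. Let $I=[s_1,s_2]$, let $x:I\to D$ be $M$-Lipschitz, and let $\psi:I\to\mathbb R$ be $M^2$-Lipschitz. Put $v=x'$ and $\nu=-v-A(x)$. Suppose that, for some nonnegative $\varepsilon\in L^1(I)$,*
$$\langle\nu(s),x(s')-x(s)\rangle\le\varepsilon(s)+\psi(s')-\psi(s)\quad\text{for a.e. } s\in I\text{ and all } s'\in I. \tag{2.2}$$
*Then, for every $h>0$,*
$$\int_I\big(\langle\nu,v\rangle-\psi'\big)\,ds\le K\Big(\frac1h\int_I\varepsilon\,ds+M^2h+\sigma^2|I|\Big), \tag{2.3}$$
*where one may take*

(a) *$\sigma=\omega_D(Mh)$; or*

(b) *$\sigma=\rho_U(2h)/(2h)$, if $A$ is monotone on a set $U$ containing all points within distance $2Mh$ of $D$.*

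*Proof.* Below, $c$ denotes absolute constants, and $\mathcal E=\int_I\varepsilon$. We may assume $\sigma<\infty$. Extend $x$ and $\psi$ continuously to $\mathbb R$, as constants on each side of $I$. On all of $\mathbb R$, set $v=x'$, $u=A\circ x$ and $\nu=-v-u$. Outside $I$ we have $v=0$ and $\|\nu\|\le M$. Write $\Delta_rF(s)=F(s+r)-F(s)$.

**Step 1: Correlation bounds.** Define
$$\Gamma(r)=\int_{\mathbb R}\big(\langle\nu,\Delta_rx\rangle-\Delta_r\psi\big)\,ds,\qquad\Theta(r)=\int_{\mathbb R}\langle\Delta_ru,\Delta_rx\rangle\,ds\ge0.$$
The integrands have compact support. By (2.2), the part of $\Gamma(r)$ over $I$ is at most $\mathcal E$. Outside $I$ its integrand vanishes on one side, and is at most $2M^2(|r|-\operatorname{dist}(s,I))_+$ on the other. Thus $\Gamma(r)\le\mathcal E+M^2r^2$.

We have $\int\langle\Delta_rv,\Delta_rx\rangle=\frac12\int(\|\Delta_rx\|^2)'=0$ and $\int\Delta_r\psi=r\int_I\psi'$. A change of variable therefore gives
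$$\Theta(r)=-\int_{\mathbb R}\langle\Delta_r\nu,\Delta_rx\rangle\,ds=\Gamma(r)+\Gamma(-r).$$
Since $\Theta\ge0$, the one-sided bound on $\Gamma$ becomes two-sided:
$$|\Gamma(r)|\le\mathcal E+M^2r^2,\qquad0\le\Theta(r)\le2\mathcal E+2M^2r^2. \tag{2.4}$$
By Fubini's theorem, $\Gamma$ is Lipschitz and $\Gamma'(r)=\int\langle\nu(s),v(s+r)\rangle\,ds-\int_I\psi'$.

**Step 2: Low frequencies.** Fix an even real Schwartz function $k$ whose Fourier transform $\int k(r)e^{-i\theta r}dr$ equals $1$ for $|\theta|\le1$. Put $k_h(r)=k(r/h)/h$ and $TF=F-k_h*F$. Then $T^2F=F-\tilde k_h*F$, where $\tilde k=2k-k*k$ is even and has integral $1$. By (2.4),
$$\int\langle\nu,\tilde k_h*v\rangle\,ds-\int_I\psi'=\int\tilde k_h\Gamma'\,dr=-\int\tilde k_h'\,\Gamma\,dr\le c\Big(\frac{\mathcal E}h+M^2h\Big).$$
Since $k$ is even, $v\in L^1\cap L^\infty$ and $\nu\in L^\infty$, we also have
$$\int\langle\nu,T^2v\rangle=\int\langle T\nu,Tv\rangle=-\|Tv\|_2^2-\int\langle Tu,Tv\rangle\le\tfrac12\|Tu\|_2^2-\tfrac12\|Tv\|_2^2 .$$
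Adding these estimates, we see that it remains to prove
$$\|Tu\|_2^2\le\|Tv\|_2^2+c\Big(\frac{\mathcal E}h+M^2h+\sigma^2|I|\Big). \tag{2.5}$$

**Step 3: High frequencies.** We have $Tu(s)=\int k_h(r)(u(s)-u(s-r))\,dr$. For $s\notin I$ this gives $\|Tu(s)\|\le2M\int_{|r|\ge\operatorname{dist}(s,I)}|k_h|$. Hence
$$\int_{\mathbb R\setminus I}\|Tu\|^2\le cM^2h.$$
In case (a), Lemma 2.1(i) gives $\|Tu(s)\|\le\sigma\int(1+|r|)|k(r)|\,dr$ on $I$, and (2.5) follows.

In case (b), put $L=1/(2h)$ and $k_0=\int k_+=1+\int k_-$. Let $S_1$ and $S_2$ be random variables with laws $(\delta_0+k_-\,dr)/k_0$ and $k_+\,dr/k_0$, where $\delta_0$ is the Dirac mass. Then
$$TF(s)=k_0\big(\mathbb EF(s-hS_1)-\mathbb EF(s-hS_2)\big).$$
Let $\xi_i(s)=\mathbb E\,x(s-hS_i)$, and let $\gamma_i(s)\ge0$ be the quantity in Lemma 2.3 for $X=x(s-hS_i)$. Apply that lemma twice, apply (2.1) to $\xi_1,\xi_2$, and use $Tx=k_0(\xi_1-\xi_2)$. We obtain
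$$\|Tu\|\le L\|Tx\|+3k_0\sigma+2k_0\sqrt{L\gamma_1}+2k_0\sqrt{L\gamma_2}.$$
Consequently,
$$\|Tu\|^2\le h^{-2}\|Tx\|^2+c\big(\sigma^2+(\gamma_1+\gamma_2)/h\big). \tag{2.6}$$
If $S_i'$ is an independent copy of $S_i$, then (2.4) yields
$$\int_{\mathbb R}\gamma_i\,ds=\tfrac12\,\mathbb E\,\Theta\big(h(S_i-S_i')\big)\le\mathcal E+cM^2h^2.$$
Finally, $Tx$ decays rapidly and $(Tx)'=Tv$. The Fourier transform of $Tv$ vanishes on $[-1/h,1/h]$, so $\|Tx\|_2\le h\|Tv\|_2$ by Plancherel's theorem. Integrating (2.6) over $I$ proves (2.5). □

## 3. MAIN RESULTS

A solution of (1.1) is a $C^1$ function $x:[0,\infty)\to C$ satisfying the equation. For continuous $A$ and $\alpha$, one exists for each $x(0)\in C$. Indeed, apply Peano's theorem with $A\circ P_C$ in place of $A$. As in [10], variation of constants shows that $x(t)\in C$, and the bound $\|\dot x\|\le\delta\alpha$ excludes blow-up. We do not need uniqueness.

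**Assumption 3.1.** The function $\alpha:[0,\infty)\to(0,\infty)$ is continuous, the function $a:[0,\infty)\to[0,\infty)$ is nonincreasing, and
$$\int_0^\infty\alpha\,dt=\infty,\qquad\int_0^\infty(\alpha-a)_+^2\,dt<\infty.$$

Put $c_0=1/(16K)$, with $K$ from Lemma 2.4.

**Theorem 3.1.** *Let Assumptions 2.1 and 3.1 hold. Let $x$ solve (1.1), and let $D\subset C$ be a closed convex set containing its trajectory, for instance $D=C$. Suppose that one of the following conditions holds.*

(H1) *$a(t)\to0$ and $\int^\infty a^2\,\omega_D(a)^2\,dt<\infty$.*

(H2) *$a(t)\to0$, and $A|_D$ extends to a monotone mapping on a set $U$ such that $\int^\infty\rho_U(ca)^2\,dt<\infty$ for every $c>0$. Here either $U=\mathbb R^m$, or $D$ is bounded and $U$ is a neighbourhood of $D$.*

(H3) *$A$ extends to a monotone $L$-Lipschitz mapping on $U=\mathbb R^m$, and $a\equiv c_0/L$.*

*Then $\|x(t)-x^*\|$ has a finite limit for each $x^*\in\mathrm{Sol}(A,C)$, and*
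$$\lim_{t\to\infty}z(t)=z^*\in\mathrm{Sol}(A,C).$$
*Moreover, there is a constant $c_1$ such that*
$$\langle A(y),z(t)-y\rangle\le\frac{c_1(1+\|y\|^2)}{\int_0^t\alpha(\tau)\,d\tau}\qquad\forall y\in C,\ t>0. \tag{3.1}$$

*Proof.* Rescaling time, we may take $\delta=1$. Fix $x^*\in\mathrm{Sol}(A,C)$ and put $b=(\alpha-a)_+$.

**Step 1: The error term.** Define
$$n=-\lambda A(x)-\dot x,\qquad E=\langle n,\dot x\rangle.$$
Since $x+\dot x=P_C(x-\lambda A(x))$, Proposition 2.1 gives
$$\langle n,y-x\rangle\le E\qquad\forall y\in C. \tag{3.2}$$
Taking $y=x$ shows that $E\ge0$. From $n+\dot x=-\lambda A(x)$ and $\lambda\|A(x)\|\le\alpha$ we then get
$$\|\dot x\|\le\lambda\|A(x)\|,\qquad0\le E\le\alpha^2/4. \tag{3.3}$$
By (3.2) and monotonicity, for every $y\in C$,
$$\frac d{dt}\,\frac12\|x-y\|^2=-\lambda\langle A(x),x-y\rangle+\langle n,y-x\rangle\le-\lambda\langle A(y),x-y\rangle+E. \tag{3.4}$$
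In Steps 2 and 3 we prove that $\int_0^\infty E<\infty$. If $a$ vanishes at some time, then $\alpha\in L^2$ and this follows from (3.3). So assume $a>0$.

**Step 2: An estimate on finite intervals.** Let $\sigma(h)=\omega_D(h)$ under (H1), and $\sigma(h)=\rho_U(2h)/(2h)$ under (H2) or (H3). For $t_0\ge0$, put $h_0=4Ka(t_0)$ and
$$\theta(t_0)=\sigma(h_0)^2\int_{t_0}^\infty b^2\,dt+\int_{t_0}^\infty(8Ka)^2\sigma(8Ka)^2\,dt.$$
Under (H1) or (H2), both $h_0$ and $\theta(t_0)$ tend to zero as $t_0\to\infty$; for (H1) we use Lemma 2.1(i). Under (H3), $h_0=1/(4L)$ and $\theta=0$ by Lemma 2.1(ii). Take $t_0$ so large that $\sigma(h_0)$ and $\theta(t_0)$ are finite. In the bounded case of (H2), require also that $U$ contain all points within distance $2h_0\max_D\|A\|$ of $D$.

Fix $t>t_0$, and let $M$ be the maximum of $\|A\|$ on the convex hull of $x([t_0,t])$. This interval of time is partitioned into the finitely many nonempty intervals among
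$$J_j=\{\tau\in[t_0,t]:\Lambda_j/2<a(\tau)\le\Lambda_j\},\qquad\Lambda_j=2^{-j}a(t_0),\quad j\ge0.$$
Consider one of them. Drop the index $j$ and put $h=4K\Lambda$.

Use $s=\int_0^\tau\lambda$ as a new time on the closure of $J$. By (3.2) and (3.3), Lemma 2.4 applies on the above convex hull with
$$v=\dot x/\lambda,\qquad\nu=n/\lambda,\qquad\varepsilon=E/\lambda,\qquad\psi=0.$$
Since $ds=\lambda\,d\tau$ and $\omega_D(Mh)\le(1+M)\omega_D(h)$, in all three cases it gives
$$\int_J\frac E\lambda\,d\tau\le K\Big(\frac1h\int_JE\,d\tau+M^2h+(1+M)^2\sigma(h)^2\int_J\lambda\,d\tau\Big). \tag{3.5}$$

At points of $J$ where $\alpha\le2\Lambda$ we have $\lambda\le2\Lambda$. At the other points $\alpha>2a$, so $E\le\alpha^2/4\le b^2$. Thus $E\le2\Lambda E/\lambda+b^2$ throughout $J$. Insert (3.5). Because $2\Lambda K=h/2$, the term $\int_JE$ reappears on the right with coefficient $1/2$ and can be absorbed. Using also $h\lambda\le h(\Lambda+b)\le h^2+b^2$, we obtain
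$$\int_JE\le2\int_Jb^2+M^2h^2+(1+M)^2\sigma(h)^2\int_J(h^2+b^2).$$
On $J_j$ we have $h=2^{-j}h_0\le8Ka$. Summation over $j$ gives
$$\int_{t_0}^tE\le2\int_0^\infty b^2+2h_0^2M^2+(1+M)^2\theta(t_0). \tag{3.6}$$

**Step 3: The trajectory is bounded and $E$ is integrable.** Let $R=\max_{[t_0,t]}\|x-x^*\|$. Taking $y=x^*$ in (3.4), we find
$$\tfrac12R^2\le\tfrac12\|x(t_0)-x^*\|^2+\int_{t_0}^tE. \tag{3.7}$$

Assume (H1) or (H2). Since $\sigma$ is finite at some positive argument, Lemma 2.1(i) or (2.1) shows that $A$ has at most linear growth on $D$. Hence $1+M\le c_2(1+R)$, with $c_2$ independent of $t_0$ and $t$. Choose $t_0$ so large that $c_2^2(2h_0^2+\theta(t_0))\le1/8$.

Under (H3), we have instead $M\le\|A(x^*)\|+LR$, $2h_0^2=1/(8L^2)$ and $\theta=0$.

In every case, (3.6) yields
$$\int_{t_0}^tE\le c_3+\tfrac14R^2,$$
with $c_3$ independent of $t$. Together with (3.7), this bounds $R$ independently of $t$. Therefore $\int_0^\infty E<\infty$.

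**Step 4: Convergence of the averages.** We finish with the classical Opial-type argument (see [19]). By (3.4), the function $\frac12\|x(t)-x^*\|^2+\int_t^\infty E$ is nonincreasing. So $\|x(t)-x^*\|$ converges for every solution $x^*$. In particular, $x$ and $A(x)$ are bounded. Thus $\lambda$ is at least a positive multiple of $\alpha$, and $\int_0^\infty\lambda=\infty$. Integrating (3.4) gives
$$\langle A(y),z(t)-y\rangle\le\frac{\frac12\|x(0)-y\|^2+\int_0^\infty E}{\int_0^t\lambda}\qquad\forall y\in C,$$
which proves (3.1).

The function $z$ is bounded and takes values in $C$. By (3.1) and Lemma 2.2, its cluster points are solutions. Let $z_1,z_2$ be two of them. Since $\|x(t)-z_1\|^2-\|x(t)-z_2\|^2$ converges, so does $\langle x(t),z_1-z_2\rangle$. Its weighted average $\langle z(t),z_1-z_2\rangle$ converges as well. Hence $\langle z_1,z_1-z_2\rangle=\langle z_2,z_1-z_2\rangle$, that is, $z_1=z_2$. □

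**Corollary 3.1.** *Let Assumptions 2.1 and 3.1 hold, with $a(t)\to0$. The conclusions of Theorem 3.1 hold for every solution of (1.1) in each of the following cases:*

(i) *$A$ is $\beta$-Hölder on $C$, $0<\beta\le1$, and $a\in L^{2+2\beta}$;*

(ii) *$A$ is monotone and $\beta$-Hölder on $\mathbb R^m$, $0<\beta<1$, and $a\in L^{2/(1-\beta)}$;*

(iii) *$A$ is monotone and Lipschitz on $\mathbb R^m$.*

*For a bounded trajectory, in particular for bounded $C$, it suffices in (ii) and (iii) that $A$ be monotone and locally $\beta$-Hölder, respectively locally Lipschitz, on an open set containing $C$.*

*Proof.* Case (i) follows from (H1). Cases (ii) and (iii) follow from (H2) and Lemma 2.1. For the last assertion, let $D$ be the closed convex hull of the trajectory, and let $U$ be a compact convex neighbourhood of $D$ inside the open set. □

**Remark 3.1.** Condition (H1) with $a=0$ is exactly (1.3), so Theorem 3.1 contains [10, Theorem 3.1]. If $C$ is bounded, (H1) admits step sizes outside $L^2$ for *every* continuous monotone $A$. To see this, choose $a_k\downarrow0$ with $\omega_C(a_k)\le2^{-k}$, and let $a=a_k$ on consecutive intervals of length $a_k^{-2}$. Then take any continuous positive $\alpha\le a$ with $\alpha\ge a/2$ outside a set of finite measure.

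**Remark 3.2.** In case (ii) one may take $\alpha=(1+t)^{-\gamma}$ with $(1-\beta)/2<\gamma<1$. The bound (3.1) is then $O(t^{\gamma-1})$. Its exponent can be made arbitrarily close to $-(1+\beta)/2$, the exponent known for the discrete prox-method on Hölder problems [17]. Under (H3), the choice $\alpha\equiv c_0/L$ gives $O(1/t)$.

## 4. SHARPNESS OF THE STEP-SIZE CONDITIONS

We write $F\asymp G$ when $F/G$ lies between two positive constants.

**Theorem 4.1.** (i) *For each $\beta\in(0,1)$ there exist a bounded, monotone, $\beta$-Hölder mapping $A:\mathbb R^4\to\mathbb R^4$, a polyhedron $C$ with $\mathrm{Sol}(A,C)\ne\emptyset$, and a continuous function*
$$\alpha(t)\asymp(1+t)^{-(1-\beta)/2},$$
*such that (1.1) has a bounded solution whose average $z(t)$ has no limit.*

(ii) *There exist a strongly monotone linear mapping $A$ on $\mathbb R^3$, a half-space $C$, and a continuous function $\alpha\asymp1$, such that (1.1) has a bounded solution with $\operatorname{dist}(z(t),\mathrm{Sol}(A,C))\ge1$ for all $t>0$.*

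Part (i) shows that no exponent larger than $2/(1-\beta)$ works in Corollary 3.1(ii). Part (ii) shows that (H3) needs an upper restriction on $c_0$.

Both examples use an oscillating step to feed energy into a rotation. For $\xi=(X,Y,Z)\in\mathbb R^3$, write $X=r\sin\vartheta$ and $Y=r\cos\vartheta$, and put
$$J\xi=(-Y,X,0),\qquad N=(0,1,2),\qquad q=\langle N,\xi\rangle,\qquad\Pi=\{\xi:q\ge0\}.$$
On the cone $\mathcal K=\{r>0,\ 2r\le Z\le4r\}$ we have
$$3r\le q\le9r,\qquad2r\le\|\xi\|\le5r.$$
Fix a smooth $2\pi$-periodic function $\varphi\not\equiv0$, with $0\le\varphi\le1/20$, that vanishes on $[0,2\pi]\setminus(\pi/6,\pi/3)$. Let $g=\frac1{8\pi}\int_0^{2\pi}\varphi$ and $\chi_0(u)=\min\{1,(2-u)_+\}$.

**Lemma 4.1.** *Let $\mu>0$, $\kappa\ge0$ and $\chi\in[0,1]$ be continuous functions of $s$. Let $\xi(s)$, with $\xi(0)\in\mathcal K$, solve*
$$\xi'=-\mu J\xi-\kappa\xi+\mu fN,\qquad f=\chi\,r\,\varphi(\vartheta), \tag{4.1}$$
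*in the region $r>0$. Then:*

(a) *$\xi$ stays in $\mathcal K$, and $(\log r)'=-\kappa$ whenever $\chi=0$.*

(b) *If $\chi=1$ and $\kappa\le g\mu$ on $[s',s'']$, then $r(s'')>r(s')/2$.*

(c) *Define*
$$p=\max\Big\{\frac{X-5f}q,\frac1{36}\Big\},\qquad\lambda=\frac1{\kappa+\mu p}. \tag{4.2}$$
*Then $1/36\le p\le1/3$ and $\xi+\lambda\xi'=P_\Pi\big(\xi-\lambda(\mu J\xi+\kappa\xi)\big)$.*

*Proof.* Direct computation gives
$$(\log r)'=\mu\chi\varphi\cos\vartheta-\kappa,\qquad\vartheta'=\mu(1-\chi\varphi\sin\vartheta),\qquad(Z/r)'=\mu\chi\varphi\big(2-(Z/r)\cos\vartheta\big).$$
Where $\varphi>0$, both $\cos\vartheta$ and $\sin\vartheta$ are at least $1/2$. Hence the interval $[2,4]$ is invariant for $Z/r$, and (a) follows.

In (b), $\mu/2\le\vartheta'\le\mu$, so $(\log r)'\ge(\varphi/2-2g)\vartheta'$. The function $\varphi/2-2g$ has mean zero and is at least $-2g$. Its integral over any interval is therefore at least $-4\pi g>-\log2$.

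For (c), the bounds on $p$ follow from $q\ge3r$. The point $y=\xi+\lambda\xi'$ satisfies
$$\langle N,y\rangle=\lambda\mu(pq-X+5f)\ge0.$$
If $f>0$, then $X-5f\ge r/4\ge q/36$, so $\langle N,y\rangle=0$. Also, $y$ is obtained from $\xi-\lambda(\mu J\xi+\kappa\xi)$ by adding $\lambda\mu fN$. Proposition 2.1 now applies. □

*Proof of Theorem 4.1.* We may take $\delta=1$. In each example we construct, in an auxiliary time $s$, a curve $x$ and a continuous function $\lambda>0$ with
$$x+\lambda x'=P_C(x-\lambda A(x)).$$
We then set $t=\int_0^s ds'/\lambda$ and $\alpha=\lambda\max\{1,\|A(x)\|\}$. This turns $x$ into a solution of (1.1), and $z$ becomes the ordinary mean of $x$ over $[0,s]$.

We first prove (ii). Take $C=\Pi$ and $A=J+g\,\mathrm{Id}$, so that $\mathrm{Sol}(A,C)=\{0\}$. Solve (4.1) with $\mu=1$, $\kappa=g$, $\chi=\chi_0(r)$ and $\xi(0)=(0,1,2)$. By Lemma 4.1, $1/2<r\le2$ for all $s$. Hence $\xi$ is bounded, $Z\ge2r>1$, and $\alpha\asymp\lambda\asymp1$. The third coordinate of $z(t)$ exceeds $1$, as required.

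The proof of (i) takes four steps.

**Step 1: The mapping.** Let
$$\Omega(u)=\min\{1,(3-u/10)_+\},\qquad G(u)=\min\{80,4(u-10)_+\},$$
and define
$$B(\xi)=\Omega(\|\xi\|)J\xi+G(\|\xi\|)\frac{\xi}{\|\xi\|},\qquad B(0)=0.$$
This mapping is bounded and Lipschitz. To check monotonicity, let $u=\|\xi\|\notin\{0,10,20,30\}$ and write $e=e_r\xi/u+e_\perp$ with $e_\perp\perp\xi$. Then
$$\langle B'(\xi)e,e\rangle=G'(u)e_r^2+\frac{G(u)}u\|e_\perp\|^2+\Omega'(u)e_r\langle J\xi,e_\perp\rangle.$$
The last term vanishes unless $20<u<30$. In that range the sum is at least $4e_r^2+2\|e_\perp\|^2-3|e_r|\|e_\perp\|\ge0$. A segment meets the exceptional set in finitely many points, so $B$ is monotone.

On $\mathbb R^4$, let $\Phi(y)=\|y\|$ for $\|y\|\ge1$, and $\Phi(y)=(1+\|y\|^2)/2$ otherwise. This function is convex, and its gradient is the projection onto the unit ball. Put $\eta=g/4$. For a large $Q>1$, to be fixed below, and $j\ge0$, put
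$$R_j=Q^{-j},\qquad L_j=R_j^{\beta-1},\qquad u_j=2+(-1)^jw.$$
For $(\xi,w)\in\mathbb R^3\times\mathbb R$, define
$$F_j(\xi,w)=R_j^{1+\beta}\big(\Phi(\xi/R_j,u_j)-u_j\big),\qquad A(\xi,w)=\sum_{j\ge0}\Big[\big(R_j^\beta B(\xi/R_j),0\big)+\eta\nabla F_j(\xi,w)\Big].$$
The $j$th term is monotone, has size $O(R_j^\beta)$, and has Lipschitz constant $O(L_j)$. Since $\sum_j\min\{R_j^\beta,L_j\tau\}=O(\tau^\beta)$, the mapping $A$ is bounded, monotone and $\beta$-Hölder on $\mathbb R^4$. Let $C=\Pi\times[-1,1]$. We have $A(0,w)=0$ for $|w|\le1$, so solutions exist.

For $\xi\ne0$ and $|w|\le1$, put $\varrho_j=\|\xi\|/R_j$. Then $A(\xi,w)=(\mu J\xi+\kappa\xi,-d)$, where
$$\mu=\sum_jL_j\Omega(\varrho_j),\qquad\kappa=\sum_jL_j\Bigg(\frac{G(\varrho_j)}{\varrho_j}+\frac{\eta}{\sqrt{\varrho_j^2+u_j^2}}\Bigg),$$
$$d=\eta\sum_j(-1)^jR_j^{1+\beta}\Bigg(1-\frac{u_j}{\sqrt{\varrho_j^2+u_j^2}}\Bigg).$$
The terms with $j=0$ show that
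$$\mu\ge1,\qquad\kappa\ge\eta/11\qquad\text{if }0<\|\xi\|\le10. \tag{4.3}$$

Now suppose that $R_n\le\|\xi\|\le10R_n$. Then $\mu\ge L_n$, and $G(\varrho_j)=0$ for $j\le n$. If $Q^{1-\beta}\ge2$, it follows that
$$\kappa\le\eta\sum_{j\le n}L_j+\frac{81}{R_n}\sum_{j>n}R_j^\beta\le\Big(2\eta+\frac{81}{Q^\beta-1}\Big)L_n.$$
In the sum for $d$, the last factor lies in $[0,\min\{1,\varrho_j^2/2\}]$. For $j=n$ it is at least $1-3/\sqrt{10}>1/20$. Therefore
$$(-1)^nd\ge\eta R_n^{1+\beta}\Big(\frac1{20}-\frac{50}{Q^{1-\beta}-1}-\frac1{Q^{1+\beta}-1}\Big).$$
We fix $Q$ so large that $Q^{1+\beta}\ge11$ and, for every $n$,
$$\kappa\le g\mu,\qquad(-1)^nd\ge\frac{\eta}{40}R_n^{1+\beta}\qquad\text{if }R_n\le\|\xi\|\le10R_n. \tag{4.4}$$

**Step 2: The trajectory.** Set
$$s_*=1+\frac{11\log Q}\eta,\qquad\ell_n=10\Big(s_*+\frac{60}\eta\Big)R_n^{-1-\beta},\qquad s_0=0,\qquad s_{n+1}=s_n+\ell_n.$$
Choose a continuous nonincreasing function $R(s)$ with $R(0)=1$ and $R=R_n$ on $[s_n+1,s_{n+1}]$. Consider (4.1), with the above coefficients $\mu,\kappa$ and with $\chi=\chi_0(r/R(s))$, coupled to
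$$w'=\frac{P_{[-1,1]}(w+\lambda d)-w}{\lambda}.$$
Here $\lambda$ is given by (4.2), and $\xi(0)=(0,1,2)$, $w(0)=0$. Extend the coefficients continuously to a neighbourhood of the relevant region, and take a maximal solution given by Peano's theorem. By Lemma 4.1(a) it stays in $\mathcal K\times[-1,1]$, with $r\le2$. By Lemma 4.1(c), $x=(\xi,w)$ satisfies $x+\lambda x'=P_C(x-\lambda A(x))$.

If $s\le s_{n+1}$ and $R_n/2\le r\le R_n$, then $\chi=1$ and (4.4) applies. Since $r(0)\ge R_n$, Lemma 4.1(b) gives
$$r>R_n/2\qquad\text{for }0\le s\le s_{n+1}. \tag{4.5}$$
In particular, the solution is global.

If $s\ge s_n+1$ and $r\ge2R_n$, then $\chi=0$, and $(\log r)'\le-\eta/11$ by (4.3). Induction on $n$ gives
$$r\le2R_n\qquad\text{for }s\ge s_n+s_*. \tag{4.6}$$

**Step 3: The averages oscillate.** By (4.5) and (4.6), the estimates (4.4) hold on $[s_n+s_*,s_{n+1}]$. There, $W=(-1)^nw$ satisfies
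$$W'=\min\{(-1)^nd,\ (1-W)/\lambda\}\ge0.$$
By (4.2) and (4.3), $\lambda\le36$. Thus $W'\ge\eta R_n^{1+\beta}/40$ as long as $W\le1/2$. Since $s_*+60R_n^{-1-\beta}/\eta\le\ell_n/10$, we conclude that $W\ge1/2$ on $[s_n+\ell_n/10,s_{n+1}]$. Also, $s_n\le\ell_n/(Q^{1+\beta}-1)\le\ell_n/10$. Therefore
$$\frac{(-1)^n}{s_{n+1}}\int_0^{s_{n+1}}w\,ds\ge\frac{9/20-1/5}{11/10}>\frac15 .$$
The last coordinate of $z$ has no limit.

**Step 4: The size of $\alpha$.** For $n\ge1$ and $s\in[s_n,s_{n+1}]$, we have $R_n\le\|\xi\|\le10R_{n-1}$. Hence $\mu\ge L_{n-1}$, while
$$\mu+\kappa=O\Big(\sum_j\min\{L_j,R_j^\beta/R_n\}\Big)=O(L_n).$$
By (4.2), $\lambda\asymp R_n^{1-\beta}$ on this interval, uniformly in $n$. The same is true for $n=0$. The interval therefore has length $\asymp\ell_n/R_n^{1-\beta}\asymp R_n^{-2}$ in the time $t$, and $1+t\asymp R_n^{-2}$ on it. As $A$ is bounded, $\alpha\asymp\lambda\asymp(1+t)^{-(1-\beta)/2}$. □

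**Remark 4.1.** Letting $\beta\to0$ shows that, over the class of all continuous monotone mappings, $L^2$ in (1.3) cannot be replaced by $L^p$ for any $p>2$. A larger exponent must depend on the regularity of $A$.

## 5. EXTENSION TO EQUILIBRIUM PROBLEMS

For a bifunction $f:C\times C\to\mathbb R$ vanishing on the diagonal, let $\mathrm{Sol}(f,C)$ be the set of $x^*\in C$ such that $f(x^*,y)\ge0$ for all $y\in C$. We show that a convex potential term, smooth or not, imposes no further restriction on the step size along bounded trajectories.

**Assumption 5.1.**

(B1) $f(x,y)+f(y,x)\le0$ on $C\times C$, and $\mathrm{Sol}(f,C)\ne\emptyset$.

(B2) For each $x\in C$, the function $f(x,\cdot)$ is convex and lower semicontinuous, and $f(\cdot,x)$ is upper semicontinuous.

(B3) There are a continuous monotone mapping $A$ on $C$ and a convex function $\Psi:\mathbb R^m\to\mathbb R$ such that
$$\langle A(x)+\zeta,y-x\rangle\le f(x,y)\qquad\forall x,y\in C,\ \zeta\in\partial\Psi(x).$$

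The basic example is $f(x,y)=\langle A(x),y-x\rangle+\Psi(y)-\Psi(x)$. Under (B1) and (B2), a point $x\in C$ belongs to $\mathrm{Sol}(f,C)$ if and only if $f(y,x)\le0$ for all $y\in C$; see [3]. Following [10, Section 4], consider
$$\dot x=\delta\{P_C(x-\lambda w)-x\},\qquad w=A(x)+\zeta,\qquad\lambda=\frac{\alpha}{\max\{1,\|w\|\}}, \tag{5.1}$$
where $\zeta(t)\in\partial\Psi(x(t))$ is measurable.

**Theorem 5.1.** *Let Assumptions 3.1 and 5.1 hold. Let $x$ be a locally absolutely continuous solution of (5.1) that stays in a compact convex set $D\subset C$. If $A$ satisfies (H1), (H2) or (H3), then the average (1.2) converges to a point of $\mathrm{Sol}(f,C)$.*

*Proof.* Take $\delta=1$, $n=-\lambda w-\dot x$ and $E=\langle n,\dot x\rangle$. Then (3.2) and (3.3) hold almost everywhere, with $w$ in place of $A(x)$. By (B3) and (B1),
$$\frac d{dt}\,\frac12\|x-y\|^2\le-\lambda f(y,x)+E\qquad\forall y\in C. \tag{5.2}$$

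Let $M$ bound $\|A(y)\|+\|\zeta\|$ for all $y\in D$ and $\zeta\in\partial\Psi(y)$. The time change $s=\int_0^t\lambda$ is locally bi-Lipschitz. Apply Lemma 2.4 with
$$v=\dot x/\lambda,\qquad\nu=n/\lambda+\zeta,\qquad\varepsilon=E/\lambda,\qquad\psi=\Psi\circ x.$$
Condition (2.2) follows from (3.2) and the subgradient inequality. The same inequality gives $\psi'=\langle\zeta,v\rangle$ wherever $\psi$ and $x$ are differentiable. Hence the left side of (2.3) is again $\int E/\lambda\,dt$. Step 2 of Theorem 3.1 now gives (3.6) for large $t_0$, with $M$ independent of $t$. So $\int_0^\infty E<\infty$. This also holds if $a$ vanishes at some time, by (3.3).

By (5.2), $\|x(t)-x^*\|$ converges for each $x^*\in\mathrm{Sol}(f,C)$. Integrating (5.2) and using Jensen's inequality, we get
$$f(y,z(t))\le\frac{\frac12\|x(0)-y\|^2+\int_0^\infty E}{\int_0^t\lambda}\qquad\forall y\in C.$$
The denominator tends to infinity because $w$ is bounded. By (B2), every cluster point of $z$ is a solution. There is only one cluster point, by the argument in Step 4 of Theorem 3.1. □

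## CONCLUSION

For step sizes dominated, up to an $L^2$ error, by a nonincreasing function, the integrability needed for ergodic convergence of (1.1) depends on the regularity of the mapping. For mappings that are monotone and $\beta$-Hölder on $\mathbb R^m$, $0<\beta<1$, the optimal exponent is $2/(1-\beta)$. For mappings that are monotone and Lipschitz on $\mathbb R^m$, all vanishing nonintegrable step sizes are admissible.

Three points are not settled here. For a Hölder mapping given only on $C$, we prove the exponent $2+2\beta$ and do not know whether it is optimal. We do not know whether the nonincreasing majorant can be replaced by the plain condition $\alpha\in L^{2/(1-\beta)}$. Finally, the step sizes in Theorem 4.1 are allowed to oscillate, so that theorem makes no claim about monotone step sizes.
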